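\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{prop}[thm]{\it Proposition}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{definition}[thm]{\it Definition}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{When the Steady State Determines the Path: A Characterization of Fast Stochastic Learning in Supermodular Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Log-linear learning and Metropolis learning share a stationary distribution. We ask what this distribution reveals about the time needed to reach it. We answer the question for potential games with pairwise strategic complementarities, allowing any finite number of actions, heterogeneous payoffs, and arbitrary networks of bounded degree. Two properties of the steady state decide the matter. The first is absence of lock-in: the influence of distant players tends to zero, at no prescribed rate. The second is a bounded multiplier: committing $k$ players moves the total action by $O(k)$. On any open interval of subsidies, these properties hold if and only if learning forgets its initial profile and recovers from shocks exponentially fast. The mixing time is then $O(n\log n)$ for $n$ players, and the criterion is the same for every monotone reversible learning rule. Neither strong spatial mixing nor a growth condition on the network is assumed. For coordination games in which all players favor the same action, we show that lock-in is the only obstruction to fast learning.
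\end{abstract}

\section{Introduction}
Stochastic learning dynamics are usually judged by their stationary distribution, which identifies the equilibria that they select \cite{Young93}, \cite{Blume93}. Jaleel and Shamma \cite{JS} emphasized that this leaves the transient behavior undetermined. They compared Log-Linear Learning (LLL) and Metropolis Learning (ML), which have the same stationary distribution, in a fixed game with vanishing noise. For a large network at a given noise level, the basic question is whether the steady state is reached in a useful time, and whether the answer depends on the rule.

Work on this question in game theory has centered on coordination games with two actions. Local interaction makes convergence fast \cite{Ellison93}, \cite{Young11}. A payoff advantage that is large relative to the noise has the same effect on any network \cite{KY14}. For vanishing noise, the exponent of the waiting time is a graph parameter \cite{MS10}. On random regular networks the threshold between fast and slow mixing is known \cite{CHK}, \cite{KPPY}.

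More general results come from statistical mechanics, where LLL is called Glauber dynamics. For monotone systems on $\mathbb{Z}^d$, exponential decay of the influence of a distant boundary implies exponential convergence \cite{MO94}. That argument needs the decay to outpace the growth of balls, which it need not do on a general network. The criteria for $O(n\log n)$ mixing on general networks \cite{MosselSly}, \cite{CLV} instead bound the influences between individual players under worst-case conditioning on other players. They therefore constrain many games besides the one being played. Recent work obtains mixing from an extreme profile under entropic independence \cite{FY25}, and a weak Poincar\'e inequality from weak spatial mixing on networks of subexponential growth \cite{Han26}. We know of no necessary and sufficient condition for general networks.

We give such a condition for supermodular network games. Consider a family of these games, with a subsidy for higher actions that ranges over an open interval. Theorem~\ref{thm:main} states that learning is exponentially fast throughout the interval exactly when the steady state has no lock-in and a bounded multiplier there. In this class, slow learning always has a cause that is visible in the stationary distribution.

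The proof has a static part and a dynamic part. The static part uses the cluster swapping representation of two independent samples \cite{vdB}, \cite{CMR}, \cite{Sheffield}, and the decision tree method for sharp phase transitions \cite{OSSS}, \cite{DRT}, \cite{Hutchcroft}. The new step is to give the two samples opposite subsidies $\pm z$. Small clusters already account for the linear response to $z$, so large clusters have probability $o(z)$. The decision tree method turns this into an exponential tail. The dynamic part shows that, after a constant time, the initial profile can raise the probability that $k$ given players all take an extreme action by a factor of at most $Ce^{\epsilon k}$. The exponential tail absorbs this factor, and no comparison with the growth of balls is needed.

\noindent{\it Contributions}
\begin{itemize}
\item We characterize fast learning by two properties of the stationary distribution (Theorem~\ref{thm:main}). They imply mixing in $O(n\log n)$ revisions, which is the best possible order for LLL \cite{HS}.
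\item We show that the characterization is common to LLL, to ML with proposals of adjacent actions, and to every other monotone reversible rule.
\item For translation invariant games on lattices, we show that correlations that are uniformly summable on an interval of subsidies decay exponentially (Corollary~\ref{cor:torus}). No symmetry between the actions is needed.
\item For coordination games with a commonly favored action, we show that learning is fast exactly when there is no lock-in. This holds at every noise level on all networks of subexponential growth (Corollary~\ref{cor:coord}).
\end{itemize}

\section{Background}
\subsection{Preliminaries}
Let $G=(V,E)$ be a graph on $n$ players with degrees at most $\Delta$, where $\Delta\ge2$. We write $B_R(S)$ for the set of players within distance $R$ of $S\subseteq V$. At most $\Delta^d|S|$ players are at distance exactly $d$ from $S$, and $|B_R(S)|\le\Delta^{R+1}|S|$.

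Each player has the actions $\{0,1,\ldots,m\}$. Profiles $a=(a_i)_{i\in V}$ are ordered coordinatewise, and increasing means nondecreasing. The total action is $M=\sum_i a_i$. The events $S^+$ and $S^-$ state that all players of $S$ choose $m$ and $0$, respectively. For a function $g$ of the profile, $\lambda_j(g)$ is the largest change in $g$ caused by changing $a_j$ alone.

\subsection{Supermodular Network Games}
The utility of player $i$ is
\[
U_i(a)=u_i(a_i)+\sum_{j:\,ij\in E}\psi_{ij}(a_i,a_j)+s\,a_i ,
\]
where $\psi_{ij}(l,l')=\psi_{ji}(l',l)$ and $s\in\mathbb{R}$ is a subsidy. We assume strategic complementarity: for $1\le l,l'\le m$,
\[
J_{ij}(l,l'):=\psi_{ij}(l,l')-\psi_{ij}(l-1,l')-\psi_{ij}(l,l'-1)+\psi_{ij}(l-1,l'-1)\ge0 .
\]
The noise level $T>0$ is arbitrary but fixed, and we measure utilities in units of $T$. The game is a potential game, and its Gibbs distribution is
\[
\pi(a)=\pi_s(a)\propto\exp\Big(\sum_i u_i(a_i)+\sum_{ij\in E}\psi_{ij}(a_i,a_j)+sM\Big).
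\]
We write $\pi(f)$ for expectation and $\Cov$ for covariance under $\pi$.

A \emph{family} is any collection of such games with common $\Delta$, common $m$, and a common bound on $|u_i|$ and $|\psi_{ij}|$. We fix a family and an open interval $I$ of subsidies. \emph{All bounds, limits and constants are uniform over the games, their players and sets of players, and $s$ in any given compact subinterval of $I$.} The constant $C$ may change from line to line.

Every action of a player has conditional probability at least some $c_0\in(0,1)$, given the other actions. Hence $\pi(S^\pm)\ge c_0^{|S|}$, also after conditioning on actions outside $S$. Complementarity gives the lattice condition $\pi(a\vee b)\pi(a\wedge b)\ge\pi(a)\pi(b)$. By \cite{FKG} and \cite{Holley}, increasing functions are then nonnegatively correlated, also after some actions are fixed (the FKG inequality). Moreover, these conditional distributions increase stochastically with the fixed actions and with $s$.

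The long-run effect on $f$ of committing the players of $S$ is
\[
\osc_S(f):=\pi(f\mid S^+)-\pi(f\mid S^-)=\Cov(f,h_S),\qquad
h_S:=\frac{\mathbf{1}_{S^+}}{\pi(S^+)}-\frac{\mathbf{1}_{S^-}}{\pi(S^-)} .
\]
The function $h_S$ is increasing. For increasing $f$, define $\|f\|:=\max_j\Cov(f,a_j)$. For any $g$, the function $\sum_j\lambda_j(g)a_j-g$ is increasing, so the FKG inequality gives
\begin{equation}\label{eq:lip}
\Cov(f,g)\le\|f\|\sum_j\lambda_j(g).
\end{equation}

\subsection{Decision Trees}
The law of finitely many bits $(\omega_e)$ is \emph{monotonic} if the conditional probability of $\omega_e=1$, given any set of other bits, is increasing in their values, among values of positive probability. The lattice condition implies this property. A decision tree queries bits one at a time, choosing each query from the earlier answers. We use the two-function form of \cite[Thm.~1.1]{DRT}, which is stated in \cite{Hutchcroft}.

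\begin{lem}\label{lem:osss}
Let $f$ and $g$ be $\{0,1\}$-valued functions of bits with a monotonic law, with $f$ increasing. Suppose that a decision tree determines $g$ and queries $\omega_e$ with probability $\delta_e$. Then, under this law,
$\Cov(f,g)\le2\sum_e\delta_e\Cov(f,\omega_e)$.
\end{lem}

\section{Stochastic Learning Dynamics}
At each revision a uniformly random player $i$ draws a new action from a distribution $K_i(a,\cdot)$.

\subsection{Log-Linear Learning and Metropolis Learning}
Under LLL, action $l$ is drawn with probability proportional to $e^{U_i(l,a_{-i})}$. Under ML, the player proposes $l=a_i\pm1$ with probability $1/2$ each. An available proposal is accepted with probability $\min\{1,e^{U_i(l,a_{-i})-U_i(a)}\}$. With two actions this is the rule of \cite{JS}. With more actions, the rule of \cite{JS} proposes uniformly among all actions, and we return to it after Theorem~\ref{thm:main}.

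\subsection{Monotone Rules}
\begin{definition}
A rule is \emph{monotone} if each $K_i(a,\cdot)$ depends only on the actions in $B_1(i)$, is reversible with respect to $\pi$, increases stochastically with $a$, and gives each available action $a_i\pm1$ a probability bounded away from zero.
\end{definition}
LLL and ML are monotone by complementarity. For ML, monotonicity in the player's own action holds because each of the two moves has probability at most $1/2$.

We work in continuous time, where each player revises at the rings of a Poisson clock of rate one. Let $P_t$ be the transition operator, and let $P_t^B$ be the operator when only the players of $B$ revise. We couple all chains by using the same clocks and applying the quantile function of $K_i(a,\cdot)$ to the same uniform variables. This coupling preserves order, so $P_t^B$ maps increasing functions to increasing functions. We use two elementary facts.
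\begin{itemize}
\item \emph{Finite speed.} A disagreement spreads only along a path whose clocks ring in order. The probability that this happens by time $t$ on some path of $d$ steps from a given player, or to a given player, is at most $(\Delta t)^d/d!$.
\item \emph{Local convergence.} Let $E_Bg:=\pi(g\mid a_{V\setminus B})$. For bounded $|B|$ and bounded $g$, $P_t^Bg\to E_Bg$ uniformly as $t\to\infty$. Indeed, every configuration of $B$ is reached in unit time with probability bounded below.
\end{itemize}
The next lemma is a form of the censoring inequality \cite{PW}, \cite{FillKahn}.

\begin{lem}\label{lem:censor}
For increasing $f,g$ and $B\subseteq V$,
\[
\Cov(f,P_tg)\le\Cov(f,P_t^Bg)\le\Cov(f,g)\quad\text{and}\quad\Cov(f,E_Bg)\le\Cov(f,g).
\]
\end{lem}
\begin{IEEEproof}
For $B'\subseteq B$, put $f_u=P^{B'}_{t-u}f$ and $g_u=P^B_ug$. Let $a\sim\pi$, and let $a^i$ result from one revision by $i$. Reversibility gives
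\[
\frac{d}{du}\pi(f_ug_u)=-\frac12\sum_{i\in B\setminus B'}\EE\big[(f_u(a)-f_u(a^i))(g_u(a)-g_u(a^i))\big].
\]
This is nonpositive because $a$ and $a^i$ are comparable. Thus $\Cov(f,P_t^Bg)$ decreases as $B$ grows, which is the first claim. Letting $t\to\infty$ gives the second.
\end{IEEEproof}

\section{Motivation: Two Obstructions to Fast Learning}
\subsection{Fast Recovery and the Static Conditions}
\begin{definition}
A monotone rule \emph{recovers fast} if there are $C,\gamma>0$ such that, for all $t\ge0$, players $i$, and sets $S$,
\begin{equation}\label{eq:recovery}
\osc_V(P_ta_i)\le Ce^{-\gamma t}\qquad\text{and}\qquad\osc_S(P_tM)\le C|S|e^{-\gamma t}.
\end{equation}
\end{definition}
The first inequality compares the two extreme initial profiles. By monotonicity, it says that every player forgets any initial profile at a rate independent of $n$. The second concerns a shock in which the players of $S$ are held at an extreme action for a long time and then released.

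\begin{definition}
The family has
\begin{itemize}
\item[(L)] \emph{no lock-in} if $\osc_{V\setminus B_R(i)}(a_i)\le w(R)$ for some function $w(R)\to0$;
\item[(M)] a \emph{bounded multiplier} if $\osc_S(M)\le\mu|S|$ for some constant $\mu$;
\item[(C)] \emph{summable correlations} if $\sum_{j\notin B_R(i)}\Cov(a_i,a_j)\to0$ as $R\to\infty$.
\end{itemize}
\end{definition}
All three conditions involve only the stationary distribution. Condition (L) is weak spatial mixing without a rate. Condition (M) bounds a form of the social multiplier \cite{GSS}.

\subsection{Coordination Games}\label{sec:coordination}
Let $m=1$ and $\sigma_i=2a_i-1$. The Gibbs distribution is then an Ising model,
\begin{equation}\label{eq:ising}
\pi(\sigma)\propto\exp\Big(\sum_{ij\in E}\beta_{ij}\sigma_i\sigma_j+\sum_i\alpha_i\sigma_i\Big),\qquad\beta_{ij}\ge0,
\end{equation}
and the subsidy adds $s/2$ to each $\alpha_i$. Two classical examples \cite{Georgii} show that (L) and (M) exclude different causes of slow learning.

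First, take regular networks of degree at least three and growing girth, with low noise and a small common advantage $\alpha_i>0$. The regular tree has several Gibbs measures, so (L) fails: the inferior convention sustains itself. Condition (M) holds by Proposition~\ref{prop:isingM}. Second, take two-dimensional tori at the critical noise level, with $\alpha_i=s/2$. The Gibbs measure is unique for all $s$, so (L) holds. At $s=0$, however, the effect of committing one player is unbounded. We will prove that there is no third obstruction.

\section{Cluster Decomposition}
\subsection{Clusters of Two Profiles}
Fix $s$, a small $z\ge0$, and $W\subseteq V$. Under $\PP_z^W$, draw independent profiles
\[
a\sim\pi_{s+z}(\cdot\mid W^+),\qquad b\sim\pi_{s-z}(\cdot\mid W^-).
\]
Independently, give each edge $ij$ each \emph{mark} $(l,l')\in\{1,\ldots,m\}^2$ with probability $1-e^{-J_{ij}(l,l')}$. We omit $W$ when it is empty.

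Player $i$ is \emph{positive} if $a_i>b_i$ and \emph{negative} if $a_i<b_i$. Its \emph{range} is the set of $l$ with $\min(a_i,b_i)<l\le\max(a_i,b_i)$. An edge $ij$ is \emph{active} if its ends are both positive or both negative, and it has a mark $(l,l')$ with $l$ in the range of $i$ and $l'$ in the range of $j$. \emph{Clusters} are the connected components of the graph of active edges.

Let $C_i$ be the cluster of $i$ if $i$ is positive, and let $C_i=\emptyset$ otherwise. This set can only grow when $a$ is raised, $b$ is lowered, or marks are added. Put $D_i=\max(a_i-b_i,0)$ and $D(S)=\sum_{j\in S}D_j$. Let $a^S$ be the profile equal to $b$ on $S$ and to $a$ elsewhere. The following identities are instances of cluster swapping \cite{Sheffield}.

\begin{prop}
For every function $f$ and all disjoint sets $S,F$,
\begin{align}
\pi_{s+z}(a_i)-\pi_{s-z}(a_i)&=\EE_z\big[D_i\,(1-e^{-2zD(C_i)})\big],\label{eq:response}\\
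\Cov(f,a_i)&=\EE_0\big[D_i\,(f(a)-f(a^{C_i}))\big],\label{eq:cov}\\
\osc_W(a_i)&=\EE_0^W\big[D_i\,;\,C_i\cap W\ne\emptyset\big],\label{eq:wired}\\
\frac{\pi(S^+\mid F^-)}{\pi(S^+\mid F^+)}\cdot\frac{\pi(S^-\mid F^+)}{\pi(S^-\mid F^-)}&=\PP_0^{S\cup F}(\text{no active path joins $S$ to $F$}).\label{eq:cross}
\end{align}
In particular, $\Cov(a_j,a_i)=\EE_0[D_iD_j\,;\,j\in C_i]$.
\end{prop}
\begin{IEEEproof}
Put $x_{ij}=e^{\psi_{ij}(a_i,a_j)+\psi_{ij}(b_i,b_j)}$ and $y_{ij}=e^{\psi_{ij}(a_i,b_j)+\psi_{ij}(b_i,a_j)}$. If $i$ and $j$ are both positive or both negative, then $\log(x_{ij}/y_{ij})$ is the sum of $J_{ij}$ over the two ranges, so $ij$ is inactive with probability $y_{ij}/x_{ij}$. Otherwise $x_{ij}\le y_{ij}$ and $ij$ is inactive. The joint weight of $a$, $b$, and the set of active edges is therefore
\begin{equation}\label{eq:weight}
\prod_i e^{u_i(a_i)+u_i(b_i)+s(a_i+b_i)+z(a_i-b_i)}\prod_{ij\text{ inactive}}\min(x_{ij},y_{ij})\prod_{ij\text{ active}}\max(x_{ij}-y_{ij},0).
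\end{equation}
Exchanging $a$ and $b$ at one end of an edge exchanges $x_{ij}$ and $y_{ij}$. Exchanging them at both ends changes neither. Thus exchanging $a$ and $b$ on $C_i$ multiplies the weight by $e^{-2zD(C_i)}$.

This exchange pairs the outcomes in which $i$ is positive with those in which it is negative. Applied to $\EE_z[a_i-b_i]$, it gives \eqref{eq:response}. Applied to $\EE_0[f(a)(a_i-b_i)]$, it gives \eqref{eq:cov}. Under $\PP_0^W$, the contributions to $a_i-b_i$ of clusters that miss $W$ cancel, and all other clusters are positive. This gives \eqref{eq:wired}.

Finally, consider the outcomes in which $(a,b)=(m,0)$ on $S\cup F$ and no active path joins $S$ to $F$. Exchanging $a$ and $b$ on the clusters that meet $S$ maps them bijectively onto the outcomes with $(a,b)=(0,m)$ on $S$ and $(a,b)=(m,0)$ on $F$. At $z=0$ it preserves weights, which gives \eqref{eq:cross}.
\end{IEEEproof}

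\begin{prop}\label{prop:MC}
Condition (M) implies condition (C).
\end{prop}
\begin{IEEEproof}
Under $\PP_0$, reveal $(a_i,b_i)$ and explore $C_i$ one edge at a time, revealing the marks of the edge and the actions at its ends. Stop if $k$ members have been found. In that case the set $W$ of revealed players has size at most $(\Delta+1)k$, and all revealed marks lie on edges inside $W$.

Given the exploration, $a$ is stochastically below $\pi(\cdot\mid W^+)$ and $b$ is stochastically above $\pi(\cdot\mid W^-)$. Every member of $C_i\setminus W$ is joined to $W$ by an active path of positive players with no edge inside $W$. Hence, by \eqref{eq:wired}, the conditional mean of $|C_i|$ is at most
$\sum_j\PP_0^W(C_j\cap W\ne\emptyset)\le\osc_W(M)$.
With $\mu'=(\Delta+1)\mu$, we obtain
\[
H_k:=\EE_0[\,|C_i|\,;\,|C_i|\ge k]\le\mu'k\,\PP_0(|C_i|\ge k).
\]
Thus $\sum_kH_k/k\le\mu'H_1\le\mu'^2$. Since $H_k$ is nonincreasing, $H_k\le\mu'^2/\log k$. By \eqref{eq:cov}, the sum in (C) is at most $m^2H_R$.
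\end{IEEEproof}

\subsection{Exponential Tail of the Cluster Size}
\begin{prop}\label{prop:oz}
Under (C), $\PP_z(|C_i|\ge1/z)=o(z)$ as $z\downarrow0$.
\end{prop}
\begin{IEEEproof}
By (C), the derivative $\frac{d}{ds}\pi_s(a_i)=\sum_j\Cov(a_i,a_j)$ is at most a constant $\chi$. A monotone coupling of $\pi_s$ and $\pi_{s'}$ therefore disagrees at a given player with probability at most $\chi|s-s'|$. So expectations of bounded functions of boundedly many actions are uniformly continuous in the subsidy.

Fix $\eta>0$ and choose $R$ so that the sum in (C) is at most $\eta$. Put $\chi_R=\sum_{j\in B_R(i)}\Cov(a_i,a_j)$, evaluated at $s$. Integrating the derivative shows that the left side of \eqref{eq:response} is at most $2z(\chi_R+\eta+o(1))$.

By \eqref{eq:cov}, $\EE_0|C_i|\le\chi$. Choose $N$ with $m^2\Delta^{R+1}\chi/N\le\eta$. Then \eqref{eq:cov} and Markov's inequality give
\[
\EE_0[D_iD(C_i)\,;\,|C_i|<N]\ge\chi_R-m^2|B_R(i)|\,\PP_0(|C_i|\ge N)\ge\chi_R-\eta .
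\]
The variable in this expectation is bounded and is determined inside $B_N(i)$. For $z\le1/N$, the right side of \eqref{eq:response} is thus at least
\[
2z(\chi_R-\eta-o(1))+(1-e^{-2})\,\PP_z(|C_i|\ge1/z).
\]
Comparing the two bounds gives $(1-e^{-2})\PP_z(|C_i|\ge1/z)\le(4\eta+o(1))z$, and $\eta$ is arbitrary.
\end{IEEEproof}

Given $W$ and a radius $r$, let $U=V\setminus B_r(W)$. For $i\in U$, define $C_i^U$ as $C_i$ was defined, but using only active paths inside $U$. If $W=\emptyset$, then $C_i^U=C_i$.

\begin{prop}\label{prop:tail}
Under (L) and (C), there are $r$, $C$, and $\kappa>0$ such that, for all $W$, $i\in U$, and $k$,
\[
\PP_0^W(|C_i^U|\ge k)\le Ce^{-\kappa k}.
\]
\end{prop}
\begin{IEEEproof}
For now let $r$ be arbitrary. Let $p_k(z)$ be the supremum of $\PP_z^W(|C_i^U|\ge k)$ over the games, the subsidies in the given compact interval, $W$, and $i\in U$. Put $\rho_k(z)=\frac1k\sum_{l=0}^kp_l(z)$, where $p_0=1$. Both quantities increase with $z$ and decrease with $k$, and $p_k\le\rho_k$.

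\emph{Step 1: a differential inequality.} We claim that there is $c_1>0$, independent of $r$, such that for $0\le z'\le z$,
\begin{equation}\label{eq:gain}
\rho_k(z)\le\rho\le\tfrac14\quad\Longrightarrow\quad p_k(z')\le\rho\,e^{-c_1(z-z')/\rho}.
\end{equation}
We adapt the argument of \cite{Hutchcroft}. In this step, covariances refer to $\PP_z^W$. Color each player of $U$ green independently with probability $1-e^{-1/k}$. Take as bits the colors, the marks, and the indicators of $a_j\ge l$ and $b_j<l$ for $j\notin W$ and $1\le l\le m$. Their joint law satisfies the lattice condition. Let $f$ indicate that $|C_i^U|\ge k$, and let $g$ indicate that $C_i^U$ has a green member.

To determine $g$, query all colors and explore $C_j^U$ for each green $j$. A bit of player $j$ other than its color, or a mark on an edge at $j$, is queried only if $j$ is green or $C_{j'}^U$ has a green member for some $j'\in B_1(j)\cap U$. Each of these events has probability at most $\rho_k(z)$, because $1-e^{-l/k}\le\min(l,k)/k$. When $\rho_k(z)\le1/4$, we also have
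\[
\Cov(f,g)\ge(1-e^{-1}-\rho_k(z))\,\EE_z^Wf\ge\tfrac13\EE_z^Wf .
\]

We now sum the covariances of $f$ with the bits. The colors contribute zero. The action bits contribute $\sum_j\Cov(f,a_j-b_j)=\frac{d}{dz}\EE_z^Wf$. A mark on an edge at $j$ contributes at most the probability that it is present and that removing it changes $f$ from $1$ to $0$. In that event, making $j$ negative also changes $f$. So $f$ is a nonconstant function of $(a_j,b_j)$, given all other variables.

Whenever this function is nonconstant, it is nonconstant on some row or column of $\{0,\ldots,m\}^2$. Since $a_j$ and $b_j$ are conditionally independent and $f$ is increasing in $(a_j,-b_j)$, the conditional covariance of $f$ and $a_j-b_j$ is then at least $c_0^3$. The two conditional means are nonnegatively correlated by the FKG inequality. Hence the mark contributes at most $c_0^{-3}\Cov(f,a_j-b_j)$. Lemma~\ref{lem:osss} now gives
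\[
\tfrac13\EE_z^Wf\le2(\Delta+2)\rho_k(z)\,(1+\Delta m^2c_0^{-3})\,\frac{d}{dz}\EE_z^Wf .
\]
Integrating from $z'$ to $z$ and taking the supremum proves \eqref{eq:gain}.

\emph{Step 2: an initial scale.} By Proposition~\ref{prop:oz}, we can fix a small $z_0>0$ such that $\epsilon_0:=c_1z_0/8\le1/4$ and $\PP_{z_0}(|C_i|\ge k_1)\le\epsilon_0/3$, where $k_1=\lceil1/z_0\rceil$. This event is determined inside $B_{k_1}(i)$. Couple $\PP_{z_0}$ and $\PP_{z_0}^W$ monotonically. For $i\in U$, condition (L) bounds the probability of a disagreement in that ball by $2\Delta^{k_1+1}w(r-k_1)$. We fix $r$ so that this is at most $\epsilon_0/3$. Then $p_{k_1}(z_0)\le2\epsilon_0/3$, and so $\rho_{k_0}(z_0)\le\epsilon_0$ for $k_0=\lceil3k_1/\epsilon_0\rceil$.

\emph{Step 3: iteration.} If $\rho_k(z)\le\rho\le1/4$ and $z'=z-2\rho/c_1\ge0$, then \eqref{eq:gain} gives
\[
\rho_{4k}(z')\le\tfrac14\rho_k(z')+p_k(z')\le(\tfrac14+e^{-2})\rho\le\rho/2 .
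\]
Iterate from $(k_0,z_0,\epsilon_0)$. The total decrease of $z$ is at most $4\epsilon_0/c_1=z_0/2$, so $\rho_k(z_0/2)\le Ck^{-1/2}$. By \eqref{eq:gain}, $p_k(z_0/4)\le e^{-\sqrt{k}/C}$ for large $k$. This is summable, so $\rho_k(z_0/4)\le C/k$. One more use of \eqref{eq:gain} gives $p_k(0)\le Ce^{-\kappa k}$.
\end{IEEEproof}

\subsection{Decoupling of Distant Sets}
The first bound below is a form of ratio weak mixing \cite{Alexander}. Its radius does not depend on the size of $S$.

\begin{prop}
Assume (L) and (C). For every $\epsilon>0$ there is $R$ such that, for all $S$ and $F=V\setminus B_R(S)$,
\begin{equation}\label{eq:ratio}
\pi(S^\pm\mid F^\pm)\le e^{\epsilon|S|}\pi(S^\pm).
\end{equation}
Moreover, for all $S$ and $R\ge r$,
\begin{equation}\label{eq:far}
\sum_{j\notin B_R(S)}\osc_S(a_j)\le C|S|e^{-\kappa R/2}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Take $W=S\cup F$ and $R$ large. The set $U$ contains all players whose distance from $S$ lies in $[r+1,R-r]$. An active path from $S$ to $F$ thus forces $|C_j^U|\ge R-2r$ for some $j$ at distance $r+1$ from $S$. By the FKG inequality for the bits above and Proposition~\ref{prop:tail}, the right side of \eqref{eq:cross} is at least
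\[
\big(1-Ce^{-\kappa(R-2r)}\big)^{\Delta^{r+1}|S|}\ge e^{-\epsilon|S|}.
\]
Both factors on the left of \eqref{eq:cross} are at most one, and $\pi(S^\pm\mid F^\mp)\le\pi(S^\pm)$. This proves \eqref{eq:ratio}.

Next take $W=S$. If $j\notin B_R(S)$ is joined to $S$ by an active path, follow the path after its last visit to $B_r(S)$. This shows that $j\in C_{j'}^U$ for some $j'$ at distance $r+1$ from $S$ with $|C_{j'}^U|>R-r$. Summing \eqref{eq:wired} over $j$ and applying Proposition~\ref{prop:tail} to each $j'$ proves \eqref{eq:far}.
\end{IEEEproof}

\section{Convergence Analysis of Monotone Rules}
In the first two subsections we assume (L) and (C), and we fix a monotone rule.

\subsection{Short Run Analysis}
\begin{prop}\label{prop:dynratio}
For every $\epsilon>0$ there are $t_1$ and $C$ such that, for all profiles $a$ and all $S$,
\[
P_{t_1}(a,S^\pm)\le Ce^{\epsilon|S|}\pi(S^\pm).
\]
\end{prop}
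\begin{IEEEproof}
The two signs are treated in the same way, so consider $S^-$. It suffices to prove the bound with $3\epsilon$ in place of $\epsilon$, for $\epsilon\le1$. Take $R$ and $F$ from \eqref{eq:ratio}, and put $k=|S|$, $B=B_R(S)$, and $v=\Delta^{R+1}$. With $x=\epsilon/v$, choose $\delta>0$ so that $(c_0x)^{-\delta}\le e^\epsilon$. Then
\begin{equation}\label{eq:count}
\sum_{Q\subseteq B,\ |Q|\le\delta k}c_0^{-|Q|}\le(c_0x)^{-\delta k}(1+x)^{vk}\le e^{2\epsilon k}.
\end{equation}

\emph{Step 1: near agreement on $B$.} For $j\in B$, run two chains for time $t_0$ from the two extreme profiles, with only the players of $B_d(j)$ revising. Let $\xi_j$ indicate that they end with different actions at $j$. If $\xi_j=0$, then all coupled copies of the full dynamics agree at $j$ at that time. By (L) and local convergence, we can fix $d$ and then $t_0$ so that $\EE\xi_j\le\delta/(4v)$.

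Partition $B$ greedily into $q=\Delta^{2d+1}$ classes such that the balls $B_d(j)$ are disjoint within each class. The $\xi_j$ in one class are independent. H\"older's inequality and the bound $\EE e^{\xi_j}\le e^{2\EE\xi_j}$ give $\EE\exp(\sum_j\xi_j/q)\le e^{\delta k/(2q)}$. Hence
\[
\PP\Big(\sum_{j\in B}\xi_j>\delta k\Big)\le e^{-\delta k/(2q)}.
\]
Choose $N$ with $e^{-N\delta/(2q)}\le c_0$, and let $t_1=Nt_0$. Couple the chain $X$ started at $a$ with a stationary chain $Y$. The $N$ periods of length $t_0$ use independent randomness. So, except with probability $c_0^k\le\pi(S^-)$, there are $\ell\in\{1,\ldots,N\}$ and $Q\subseteq B$ with $|Q|\le\delta k$ such that $X=Y$ on $B\setminus Q$ at time $\ell t_0$.

\emph{Step 2: comparison with a stationary chain.} For each fixed pair $(\ell,Q)$, define a coupled chain $Z^{\ell,Q}$ in which only the players of $B$ revise. It starts at time $\ell t_0$, equal to $Y$ on $B\setminus Q$ and to $0$ elsewhere. For the pair found in Step 1, we have $X_{t_1}\ge Z^{\ell,Q}_{t_1}$. Therefore
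\[
\PP(X_{t_1}\in S^-)\le\pi(S^-)+\sum_{\ell,Q}\PP(Z^{\ell,Q}_{t_1}\in S^-).
\]
The initial law of $Z^{\ell,Q}$ is stochastically above $\pi(\cdot\mid Q^-\cap F^-)$. The latter is pointwise at most $c_0^{-|Q|}\pi(\cdot\mid F^-)$, and $\pi(\cdot\mid F^-)$ is stationary for $P_t^B$. Since $S^-$ is a decreasing event, each term of the sum is at most $c_0^{-|Q|}\pi(S^-\mid F^-)$. By \eqref{eq:ratio} and \eqref{eq:count}, the total is at most $(1+Ne^{3\epsilon k})\pi(S^-)$.
\end{IEEEproof}

\begin{prop}\label{prop:smooth}
For every $\epsilon>0$ there are $t_1$ and $C$ such that, for all increasing $f$ and all $S$,
\[
\osc_S(P_{t_1}f)\le Ce^{\epsilon|S|}\|f\|.
\]
\end{prop}
\begin{IEEEproof}
Let $k=|S|$, take $t_1$ from Proposition~\ref{prop:dynratio}, and put $g=P_{t_1}h_S$. By reversibility, $\osc_S(P_{t_1}f)=\Cov(f,g)$. If $j$ is at distance $d$ from $S$, then Proposition~\ref{prop:dynratio} and finite speed give, respectively,
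\[
\lambda_j(g)\le Ce^{\epsilon k}\qquad\text{and}\qquad\lambda_j(g)\le2c_0^{-k}(\Delta t_1)^d/d!.
\]
Choose $\zeta\in(0,1)$ with $c_0^{-\zeta}\le e^\epsilon$. The geometric mean of the two bounds, with weights $1-\zeta$ and $\zeta$, yields
\[
\sum_j\lambda_j(g)\le Ce^{2\epsilon k}\sum_{d\ge0}k\Delta^d\big((\Delta t_1)^d/d!\big)^\zeta\le Ce^{3\epsilon k}.
\]
Apply \eqref{eq:lip} and replace $\epsilon$ by $\epsilon/3$.
\end{IEEEproof}

\subsection{Long Run Analysis}
\begin{prop}\label{prop:contract}
There is $t_*$ such that $\|P_{t_*}f\|\le\frac12\|f\|$ for every increasing $f$.
\end{prop}
\begin{IEEEproof}
Take $t_1$ from Proposition~\ref{prop:smooth} with $\epsilon=\kappa/(2\Delta+2)$, and put $g=P_{t_1}f$. Lemma~\ref{lem:censor} gives $\|g\|\le\|f\|$. For a player $i$ and $B=B_R(i)$, reversibility and the same lemma give
\begin{equation}\label{eq:split}
\Cov(P_tg,a_i)\le\Cov(g,P_t^Ba_i)=\Cov(E_Bg,a_i)+\Cov(g,P_t^Ba_i-E_Ba_i).
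\end{equation}

For the first term, apply \eqref{eq:cov} to the increasing function $g'=E_Bg$. This function does not depend on the actions in $B$, so $g'(a)=g'(a^{C_i})$ unless $|C_i|>R$. For a fixed nonempty set $\Gamma$, the event $C_i=\Gamma$ is determined by the marks and by the values of $a$ and $b$ on $S=B_1(\Gamma)$. Given these, $a$ has law $\pi(\cdot\mid a_S)$. So $a$ is stochastically below $\pi(\cdot\mid S^+)$. Since $a^\Gamma$ equals $a$ outside $S$, it is stochastically above $\pi(\cdot\mid S^-)$. The conditional mean of $g'(a)-g'(a^\Gamma)$ is therefore at most
\[
\osc_S(g')\le\osc_S(g)\le Ce^{\kappa|\Gamma|/2}\|f\|.
\]
Here we used Lemma~\ref{lem:censor} with $h_S$, and Proposition~\ref{prop:smooth} with $|S|\le(\Delta+1)|\Gamma|$. Proposition~\ref{prop:tail} with $W=\emptyset$ now gives
\[
\Cov(E_Bg,a_i)\le C\|f\|\,\EE_0\big[e^{\kappa|C_i|/2}\,;\,|C_i|>R\big]\le Ce^{-\kappa R/2}\|f\|,
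\]
where $C$ does not depend on $R$. Fix $R$ so that this is at most $\|f\|/4$.

The function $P_t^Ba_i-E_Ba_i$ depends only on the actions in $B_{R+1}(i)$, and it tends to zero uniformly by local convergence. By \eqref{eq:lip}, the second term of \eqref{eq:split} is at most $\|g\|/4$ at some fixed time $t_2$. Take $t_*=t_1+t_2$.
\end{IEEEproof}

\subsection{Characterization of Fast Learning}
\begin{thm}\label{thm:main}
For any family of supermodular network games and any open interval $I$ of subsidies, the following statements are equivalent. Each is understood uniformly on compact subintervals of $I$.
\begin{enumerate}
\item The family has no lock-in and a bounded multiplier.
\item The family has no lock-in and summable correlations.
\item Every monotone rule, including LLL and ML, recovers fast.
\item Some monotone rule recovers fast.
\end{enumerate}
When they hold, every monotone rule is within total variation distance $\epsilon\le1/4$ of $\pi$ after $Cn\log(n/\epsilon)$ revisions, from any initial profile. Moreover, the quantities in (L) and (C) decay exponentially in $R$.
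\end{thm}
\begin{IEEEproof}
Proposition~\ref{prop:MC} shows that 1) implies 2). Assume 2). We have $\|h_S\|=\max_j\osc_S(a_j)\le m$. Proposition~\ref{prop:contract} and Lemma~\ref{lem:censor} therefore give
\[
\osc_S(P_ta_i)=\Cov(P_th_S,a_i)\le m\,2^{-\lfloor t/t_*\rfloor}.
\]
The case $S=V$ is the first half of \eqref{eq:recovery}. Lemma~\ref{lem:censor} also gives $\osc_S(P_ta_i)\le\osc_S(a_i)$. Using this outside $B_R(S)$, together with \eqref{eq:far}, we obtain
\[
\osc_S(P_tM)\le|S|\big(m\Delta^{R+1}2^{-\lfloor t/t_*\rfloor}+Ce^{-\kappa R/2}\big).
\]
Taking $R=r+\lfloor ct\rfloor$ with a small $c>0$ gives the second half. Thus 2) implies 3), which implies 4).

Assume 4). Condition (M) is the second half of \eqref{eq:recovery} at $t=0$. For (L), put $B=B_R(i)$ and $F=V\setminus B$. The laws $\pi(\cdot\mid F^\pm)$ are stationary for $P_t^B$. By finite speed, $|P_t^Ba_i-P_ta_i|\le m(\Delta t)^R/R!$. Hence
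\[
\osc_F(a_i)=\osc_F(P_t^Ba_i)\le Ce^{-\gamma t}+2m(\Delta t)^R/R!.
\]
With $t=R/(e^2\Delta)$, this gives (L) with an exponential rate. So 4) implies 1). The exponential rate in (C) follows from \eqref{eq:cov} and Proposition~\ref{prop:tail}.

Finally, let $d_i(N)$ be the difference between the expected actions of $i$ after $N$ revisions from the two extreme profiles. By monotonicity, $d_i$ is nonincreasing, and $\sum_id_i(N)$ bounds the total variation distance from any start. At time $N/(2n)$, at most $N$ revisions have occurred with probability at least $1/2$. Thus $d_i(N)\le2Ce^{-\gamma N/(2n)}$, which gives the mixing bound.
\end{IEEEproof}

With three or more actions, Metropolis learning with uniform proposals need not be monotone, and we obtain less for it. Each of its probabilities of changing the profile is at least $2/(m+1)$ times the corresponding probability under ML. The first half of \eqref{eq:recovery} gives ML a spectral gap of at least $\gamma$ in continuous time. Comparing Dirichlet forms shows that, under 1), the rule with uniform proposals has a spectral gap of at least $2\gamma/(m+1)$.

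\section{Lattice Games and Coordination Games}
In two standard settings, one of the two static conditions can be dropped.

\subsection{Lattice Games}
\begin{cor}\label{cor:torus}
Let the family consist of one translation invariant game played on the tori $(\mathbb{Z}/N\mathbb{Z})^d$, $N\ge3$. Then (C) alone implies all statements of Theorem~\ref{thm:main}.
\end{cor}
\begin{IEEEproof}
We use the uniqueness argument of \cite{LML}. Let $Z_s$ be the normalizing constant of $\pi_s$. Condition (C) bounds the second derivative of $n^{-1}\log Z_s$, so its limit is differentiable on $I$. The mean action under any translation invariant Gibbs measure on $\mathbb{Z}^d$ is a subgradient of this limit \cite{Georgii}. The largest and smallest Gibbs measures therefore have the same mean action.

Hence, on $\mathbb{Z}^d$, the quantity in (L) decreases to zero for each $s\in I$. By Dini's theorem, it does so uniformly on compact subintervals. On a torus the quantity is nonincreasing in $R$, equals its value on $\mathbb{Z}^d$ when $N>2R+3$, and vanishes when $R\ge dN$. This proves (L).
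\end{IEEEproof}

For the Ising model with $\alpha_i=0$, the passage from summable to exponentially decaying correlations is Simon's theorem \cite{Simon}. Corollary~\ref{cor:torus} needs an interval of subsidies, but it allows any number of actions and any supermodular pair payoffs.

\subsection{Coordination Games with a Favored Action}
We return to the games of Section~\ref{sec:coordination}.

\begin{prop}\label{prop:isingM}
In \eqref{eq:ising}, suppose that $0<\alpha\le\alpha_i\le\bar\alpha$ and $\sum_j\beta_{ij}\le\bar\beta$ for all $i$. There is $\mu$, depending only on $\alpha,\bar\alpha,\bar\beta$, such that for all $S$ and $d\ge0$,
\[
\osc_S(M)\le\mu|S|\qquad\text{and}\qquad N_d:=\sum_{j\notin B_d(S)}\osc_S(a_j)\le\mu|S|\Big(\frac{2\mu}{2\mu+1}\Big)^d .
\]
\end{prop}
\begin{IEEEproof}
The GHS inequality \cite{GHS} implies that $\pi(\sigma_j)$ is concave under a common shift of the $\alpha_i$, as long as they stay nonnegative. Comparing with the shift by $-\alpha$ gives $\sum_i\Cov(\sigma_j,\sigma_i)\le2/\alpha$ in every model \eqref{eq:ising} with all $\alpha_i\ge\alpha$.

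Draw a profile from $\pi(\cdot\mid S^-)$. Keep each edge whose ends agree independently with probability $1-e^{-2\beta_{ij}}$, and let $\Gamma\supseteq S$ be the set joined to $S$ by kept edges. An edge that is not kept has weight $e^{-\beta_{ij}}$, whatever the actions at its ends. So, given $\Gamma$, the other players follow the model on $G$ with $\Gamma$ deleted.

Switching $\Gamma$ to action $1$ is an injective map on outcomes, and it multiplies the weight by at least $e^{2\alpha|\Gamma|}$. Hence $\PP(|\Gamma|\ge k)\le c_0^{-|S|}e^{-2\alpha k}$, and $\EE|\Gamma|\le C|S|$. Conditioning $\pi$ on $\Gamma^+$ gives the same deleted model, with the $\alpha_j$ raised by at most $\bar\beta|\Gamma|$ in total. By the covariance bound, this raises its expected total action by at most $\bar\beta|\Gamma|/\alpha$. Since $\pi(M\mid S^+)\le\pi(M\mid\Gamma^+)$, we get $\osc_S(M)\le(1+\bar\beta/\alpha)\EE|\Gamma|$. This proves the first bound.

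For the second, work under $\PP_0^S$ and let $d\ge1$. Call an edge \emph{inner} if it has an end in $B_{d-1}(S)$. Now let $\Gamma\supseteq S$ be the set joined to $S$ by active inner edges, and let $Q$ be its part at distance $d$ from $S$. Given $\Gamma$, each inner edge from $i\in\Gamma$ to $j\notin\Gamma$ is inactive. By \eqref{eq:weight}, its weight is $e^{\beta_{ij}(\sigma_j\sigma_j'-1)}$, where $\sigma'=2b-1$. All other edges leaving $\Gamma$ start in $Q$.

The conditional law of $(\sigma,\sigma')$ outside $\Gamma$ is thus obtained from a model \eqref{eq:ising} on two copies of $(V\setminus\Gamma)\cup Q$ by fixing the actions on the two copies of $Q$. Before they are fixed, this model is symmetric in the two copies, and it satisfies the hypotheses of the proposition. The first bound, applied to it, gives $\sum_{j\notin\Gamma}|\EE_0^S[a_j-b_j\mid\Gamma]|\le2\mu|Q|$. By \eqref{eq:wired}, $\EE_0^S|Q|\le N_{d-1}-N_d$. Since $\Gamma\subseteq B_d(S)$, it follows that $N_d\le2\mu(N_{d-1}-N_d)$. Together with $N_0\le\mu|S|$, this proves the second bound.
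\end{IEEEproof}

\begin{cor}\label{cor:coord}
Consider a family of two-action games in which all $\alpha_i\ge0$ at $s=0$, and let $I\subseteq(0,\infty)$. Then LLL and ML recover fast on $I$ if and only if there is no lock-in on $I$. If the networks satisfy $|B_R(i)|\le e^{o(R)}$, both rules recover fast and mix in $O(n\log n)$ revisions at every noise level and every positive subsidy.
\end{cor}
\begin{IEEEproof}
Proposition~\ref{prop:isingM} gives (M), so the first claim follows from Theorem~\ref{thm:main}. For the second, let $S$ be the set of players at distance $R+1$ from $i$. The Markov property gives
\[
\osc_{V\setminus B_R(i)}(a_i)=\osc_S(a_i)\le\mu|B_{R+1}(i)|\Big(\frac{2\mu}{2\mu+1}\Big)^R\to0 ,
\]
which is (L).
\end{IEEEproof}

For homogeneous games on $\mathbb{Z}^d$, exponential convergence at every positive subsidy also follows from \cite{Ott} and \cite{MO94}.

\section{Conclusions}
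In supermodular network games, the stationary distribution determines whether stochastic learning is fast. On any open interval of subsidies, lock-in and an unbounded multiplier are the only obstructions. When both are absent, all monotone reversible rules converge exponentially and mix in $O(n\log n)$ revisions. Such rules can follow different paths, but they are fast on the same intervals. The theorem does not give useful numerical constants, and it does not describe the rate at an endpoint of a maximal such interval. The proof uses pairwise payoffs in the cluster decomposition and reversibility in the convergence analysis. Whether either assumption can be removed remains open.

\end{document}
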